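# The Price of a Hierarchy in Multi-scale Expert Problems

Claude

*Autonomous unpublished manuscript*

Hierarchical algorithms for the multi-scale expert problem select an expert by descending a tree, with a separate learner at each node. In this paper, we ask how much regret is caused by the tree itself, regardless of the node algorithms. For rewards in $[0,U_i]$, we determine the minimax regret of every tree up to universal constants, for all upper bounds and horizons. The upper bound is attained by nodes that observe only the feedback of their children. The lower bound holds even if every node observes its entire subtree. As a consequence, the worst-case ratio between the minimax regret on a tree of height $h$ and the unrestricted minimax regret is $\Theta(\sqrt{\log(1+h)})$, whatever the shape of the tree. Last, we show that node algorithms driven only by feedback gaps, including DRate, must pay linearly in the height of a balanced tree.

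CCS Concepts: • **Computing methodologies** → **Online learning settings**.

Additional Key Words and Phrases: multi-scale online learning, hierarchical learning, minimax regret

## 1 INTRODUCTION

In the expert problem, a learner selects one of $K$ experts in each of $T$ time slots and competes with the best expert in hindsight. In the multi-scale version [2], the rewards of expert $i$ lie in a known range $[0,U_i]$. Yang, Chen, Hajiesmaili, Herbster, and Towsley [16] showed that the optimal regret for two experts is of order $\sqrt{U_1U_2T}$. For more experts, their DRate algorithm places a two-expert learner at each node of a tree. Its guarantee is a sum of geometric means along a root-to-leaf path, and so it depends heavily on the tree.

That analysis does not say where the dependence comes from. It could be an artifact of adding up node regrets, a weakness of the node algorithm, or an unavoidable cost of delegating decisions to subtrees. This leads to the following question, which to our knowledge has not been asked.

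*If the tree is given and the node algorithms are free, what is the smallest achievable regret?*

### 1.1 Contributions

*The minimax regret of every tree.* For each internal node, take the geometric mean of the largest upper bounds in its two subtrees. Sort these numbers as $s_1\ge s_2\ge\dots\ge s_{K-1}$. For large $T$, the minimax regret on the tree is

$$\Theta\Big(\max_k\, s_k\sqrt{T\ln(1+k)}\Big).\tag{1}$$

Thus the sum along a path is replaced by a single weighted maximum. Theorems 1 and 2 give the formula for every horizon. The upper bound is attained by a new algorithm, TreeProd, which uses the same feedback as DRate.

*An unavoidable cost of delegation.* One large-range expert that lies below $n$ small-range experts raises the two-expert regret by a factor of order $\sqrt{\log n}$, for any node algorithms. We deduce that the worst-case price of any tree of height $h$ is $\Theta(\sqrt{\log(1+h)})$ (Theorem 3). When the tree can be chosen, sorting the experts gives one whose price is constant (Corollary 1).

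*A limit on gap-based node algorithms.* On a balanced tree with uniform ranges, every algorithm whose nodes see only feedback gaps has regret $\Omega(\sqrt T\log K)$ (Theorem 4). TreeProd attains $O(\sqrt{T\log K})$ on the same tree, so no retuning of DRate can match it.

## 2 THE MULTI-SCALE EXPERT PROBLEM ON A GIVEN TREE

### 2.1 Hierarchical algorithms

We use the MSHedge-U model of [16]. There are $K\ge2$ experts with bounds $U_1\ge\dots\ge U_K>0$. An oblivious adversary chooses rewards $x_t(i)\in[0,U_i]$.

The experts are the leaves of a rooted tree $\phi$ with root $o$. Until §5, every internal node $v$ has two children. Let $U_v$ be the largest bound in the subtree of $v$, and name the children $v_l,v_r$ so that $U_{v_l}\ge U_{v_r}$. The *champion* of $v$ is the leaf reached from $v$ by always moving left. Its bound is $U_v$.

At slot $t$, the learner descends from the root using independent coins, moving from $v$ to $v_r$ with probability $q_t(v)$. The *feedback* of a leaf is its reward. The feedback of an internal node is

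$$\hat x_t(v)=(1-q_t(v))\,\hat x_t(v_l)+q_t(v)\,\hat x_t(v_r).$$

With $\hat X_t(v)=\sum_{s\le t}\hat x_s(v)$, the expected regret is $R_T=\max_i\hat X_T(i)-\hat X_T(o)$.

**Definition 1.** An algorithm is *hierarchical* if each $q_t(v)$ is a function of the past rewards in the subtree of $v$. It is *gap-based* if $q_t(v)$ is a function of the past gaps $\hat x_s(v_l)-\hat x_s(v_r)$ only. In both cases the functions may depend on $v$, $\phi$, $T$, and all the bounds.

Let $R^*_T(\phi)$ be the minimax regret of hierarchical algorithms on $\phi$. Let $R_T^{\rm flat}$ be the minimax regret of all algorithms, so that $R_T^{\rm flat}\le R_T^*(\phi)$.

### 2.2 Motivating examples for a given tree

A designer often cannot choose the tree. In hop-by-hop routing, it is fixed by the topology. In advertising, a publisher selects a network, which selects a campaign, which selects an advertisement. In both cases, a subtree mixes options of different scales and is run by an agent who does not observe the rest of the system.

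### 2.3 The state-of-the-art results

We know of two guarantees for this model that hold on any tree. DRate [16] is gap-based. Its regret is $O(\sum_v\sqrt{U_{v_l}U_{v_r}T})$, where the sum is over the path to the best expert. Exponential weights can also be run hierarchically, by giving each subtree the total weight of its leaves (see, e.g., [13]). Its standard guarantee is $O(U_1\sqrt{T\log K})$, which ignores the smaller ranges.

The algorithms in [2, 6, 9, 14] adapt to the range of the comparator. They make one joint decision over all experts and provide no guarantee under Definition 1. The lower bounds in [2, 16] do not involve the tree.

## 3 THE TREEPROD ALGORITHM

The algorithm is tuned by the following quantity, where $V$ ranges over the nonempty sets of internal nodes:

$$M_T(\phi):=\max_V\ \min_{v\in V}\ \min\Big\{TU_{v_r},\ \sqrt{U_{v_l}U_{v_r}T\ln(1+|V|)}\Big\}.\tag{2}$$

It can be computed by fixing a threshold on $U_{v_r}$ and sorting the remaining nodes by $U_{v_l}U_{v_r}$. When $T\ge(U_1/U_K)\ln K$, it equals the maximum in (1). Set

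$$R:=6M_T(\phi),\qquad S:=R/\sqrt T.$$

A node with $TU_{v_r}\le R$ always selects its left child. We delete its right subtree and identify the node with its left child. Every deleted expert earns at most $R$ in total. The rest of this section, including Table 1, refers to the pruned tree.

**Table 1. Parameters of TreeProd**

| Notation | Description |
|---|---|
| $c_v$ | The *scale* of $v$: $U_v$ rounded up to an integer power of 4 |
| $G_v$, $\lambda_v$ | $S/\sqrt{c_v}$ and $G_v/c_v$ |
| $n_v$ | The number of leaves of scale $c_v$ in the subtree of $v$ |
| $\mu_v$ | $(1+k)^{-2}$, if $v$ is the $k$-th internal node in decreasing order of $U_{v_l}U_{v_r}$ |
| $\Pi_v$ | The sum of $\mu_w$ over the internal nodes $w$ in the subtree of $v$, including $v$ |

### 3.1 Scores

Each node has a *score* $F_t(v)$, which is a discounted version of its cumulative feedback. With $\psi_v(F):=\cosh(\lambda_v\sqrt F)$, it is defined by

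$$F_0(v)=G_v^2+14R\,\Pi_v,\qquad \psi_v(F_t(v))=\psi_v(F_{t-1}(v))+\psi_v'(F_{t-1}(v))\,\hat x_t(v).\tag{3}$$

A parent can compute the scores of its children from their feedback.

With $e^{\eta F}$ in place of $\psi_v$, Equation (3) would be the Prod update [5]. The square root makes the learning rate large while the score is small. This lets a small-range expert pass through nodes of much larger scale at a small cost.

### 3.2 The node algorithms

Call an internal node *uniform* if $c_{v_l}=c_{v_r}$, and *non-uniform* otherwise. We abbreviate its children to $l$ and $r$.

A uniform node uses

$$q_t(v)=\frac{n_r\psi_v'(F_{t-1}(r))}{n_l\psi_v'(F_{t-1}(l))+n_r\psi_v'(F_{t-1}(r))}.\tag{4}$$

A non-uniform node must lose almost nothing to its left child, because a path may contain many such nodes. Following the idea in [8, 11, 15], it uses a very unequal prior. Its learning rate decreases with the observed rewards, as in [1]. Let

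$$Z_t=\sqrt{\hat X_t(r)+36G_r^2},\qquad \gamma_t=\frac{G_r}{Z_{t-1}},\qquad \eta_t=\frac{\gamma_t}{c_v},$$

$$A_t=F_t(l)-F_0(l),\qquad B_t=\sum_{s\le t}(1-3\gamma_s)\hat x_s(r).$$

The node uses

$$q_t(v)=(1-\gamma_t)w_t,\qquad w_t=\frac{\mu_ve^{\eta_tB_{t-1}}}{(1-\mu_v)e^{\eta_tA_{t-1}}+\mu_ve^{\eta_tB_{t-1}}}.\tag{5}$$

Every node stores $O(1)$ numbers and evaluates $O(1)$ elementary functions per slot.

## 4 REGRET ANALYSIS

We state the main results in §4.1, give examples in §4.2, and discuss the choice of the tree in §4.3. The proofs are in the appendix.

### 4.1 Main results and remarks

We start with guarantees for the two kinds of nodes in the pruned tree. Both hold for all $t\le T$.

**Proposition 1.** *(Uniform Node) Under (4),*
$$n_v\psi_v(F_t(v))\ge n_l\psi_v(F_t(l))+n_r\psi_v(F_t(r)).$$

**Proposition 2.** *(Non-uniform Node) Under (5),*
$$F_t(v)\ge F_t(l)\qquad\text{and}\qquad\sqrt{F_t(v)}\ge\sqrt{F_t(r)}-11G_r.$$

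A path therefore pays once for each scale it visits, and these payments decrease geometrically.

**Theorem 1.** *(Regret of TreeProd) For every tree, all bounds, and every $T\ge1$, TreeProd has regret $R_T\le360\,M_T(\phi)$.*

The matching lower bound rests on the next proposition, which is false for unrestricted algorithms.

**Proposition 3.** *(Cost of Delegation) Suppose that an expert with bound $U$ is the champion of $n\ge64$ internal nodes $v$, each with $U_{v_r}\ge u$. Then*
$$R_T^*(\phi)\ge2^{-18}\min\big\{Tu,\sqrt{UuT\ln n}\big\}.$$

Intuitively, each of these nodes must protect itself against its own small experts, and this protection dilutes the rewards of the large expert. A large reward is then felt differently at different heights. The adversary uses this to make $n$ small experts act like $n$ distinct high-variance competitors.

**Theorem 2.** *(Minimax Regret of a Tree) For every tree, all bounds, and every $T\ge1$, we have $R_T^*(\phi)=\Theta(M_T(\phi))$, with universal constants.*

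**Theorem 3.** *(Price of a Hierarchy) Fix any tree shape of height $h$. The supremum of $R_T^*(\phi)/R_T^{\rm flat}$, over all horizons and all assignments of bounds to the leaves, is $\Theta(\sqrt{\ln(1+h)})$.*

The last result shows that an optimal node algorithm must use more than the gap.

**Theorem 4.** *(Gap-based Algorithms) Consider the complete binary tree with $K=2^h$ leaves, all with $U_i=1$. If $T\ge h^2$, every gap-based algorithm has worst-case regret at least $h\sqrt T/96$.*

**Remark 1.** *(Comparison with DRate [16])* With uniform ranges, Theorem 1 gives $O(U_1\sqrt{T\log K})$ on every tree. Remark 1 of [16] notes that the bound for DRate on a balanced tree is only $O(U_1\sqrt T\log K)$. By Theorem 4, this loss is real and persists for all learning rates. It also persists if each node runs Hedge on the feedback of its children.

**Remark 2.** *(Scope of the Lower Bound)* Definition 1 allows a node to send its entire reward history upward. As in [16], however, a parent chooses without seeing the random draws of its descendants. Our lower bound does not cover protocols in which the children first draw candidates and the parent then compares them.

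### 4.2 Examples on the impact of the tree

**Example 1.** *One expert has bound $U>1$ and lies at depth $d$. All other experts have bound 1, and $T\ge U\ln K$.*

These are the ranges of Example 1 in [16]. Exactly $d$ nodes have $U_{v_l}U_{v_r}=U$, and the other products equal 1. Hence

$$R_T^*(\phi)=\Theta\big(\sqrt{UT\ln(1+d)}+\sqrt{T\ln K}\big).$$

For $U\ge\ln K$, this gives the following orders.

| Tree | Path bound of [16] | Minimax regret |
|---|---|---|
| Large expert next to the root, the others balanced | $\sqrt{UT}+\sqrt T\log K$ | $\sqrt{UT}$ |
| Balanced | $\sqrt{UT}\log K$ | $\sqrt{UT\log\log K}$ |
| Chain with the large expert at the bottom | $K\sqrt{UT}$ | $\sqrt{UT\log K}$ |

In the first row, [16] also attains $\sqrt{UT}$ by merging the small experts into a single Hedge node.

**Example 2.** *The bounds are $U_k=a^{k-1}$ for a fixed $a<1$.*

In any tree, the map from $v$ to the champion of $v_r$ is a bijection from the internal nodes to the experts other than the root's champion. The numbers $U_{v_r}$ are therefore exactly $U_2,\dots,U_K$. It follows that $M_T(\phi)\le\max_k\sqrt{a^kT\ln(1+k)}$. The $K$-independent regret that [16] obtains on one unbalanced tree is thus attainable on every tree.

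### 4.3 Optimal tree construction

Let $\phi^\downarrow$ be the *sorted chain*, whose $k$-th internal node has expert $k$ on the left and experts $k+1,\dots,K$ on the right.

**Corollary 1.** *For all bounds and horizons, TreeProd on $\phi^\downarrow$ has regret $O(R_T^{\rm flat})$. At the other extreme, $M_T(\phi)$ is maximized by any chain with expert 1 at the bottom.*

Up to a constant factor, sorting thus replaces the exhaustive search over partitions in Algorithm 2 of [16].

## 5 TREES WITH ARBITRARY DEGREES

Definition 1 extends to nodes that choose among two or more children. This covers the multi-expert leaves of [16]. Given such a tree $\phi$, replace each internal node by the sorted chain on its children, and call the resulting binary tree $\phi'$.

**Theorem 5.** *We have $R_T^*(\phi)=\Theta(M_T(\phi'))$. Theorem 3 also holds for $\phi$, with $h$ the height of $\phi$.*

## 6 RELATED WORK

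*Combining learners along a tree.* Kapralov and Panigrahy [11] and Koolen [12] combine asymmetric two-expert learners along unbalanced trees, for uniform ranges. Chaining algorithms [4] add up node regrets along a tree built from a metric. In these works the designer chooses the tree.

*Hierarchies with bandit feedback.* In nested bandits [13], the tree describes similarities among the losses. Guo, Wang, and Zhu [10] study layers of UCB learners with stochastic rewards. In our problem the rewards are adversarial and fully observed within each subtree, and the tree constrains only the learner.

*Difference algorithms.* Even-Dar et al. [8] show that algorithms depending only on differences of cumulative rewards have a poor trade-off between regret to the best expert and regret to the average. Theorem 4 has a similar spirit. It concerns ordinary regret and allows dependence on the whole history of gaps.

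## 7 CONCLUDING REMARKS

We determined the minimax regret of hierarchical learning on every tree with multi-scale experts. Most of the dependence on the tree in earlier bounds can be removed by better node algorithms. In the worst case, a factor of order $\sqrt{\log(1+h)}$ remains and cannot be removed.

Our constants are not optimized, and TreeProd needs to know the horizon. Both directions of the proof use the common reward lower bound of zero. The corresponding characterization for ranges $[L_i,U_i]$ remains open.

## REFERENCES

[1] P. Auer, N. Cesa-Bianchi, and C. Gentile. 2002. Adaptive and self-confident on-line learning algorithms. *J. Comput. System Sci.* 64, 1.

[2] S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. 2017. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700.

[3] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, and M. Warmuth. 1997. How to use expert advice. *J. ACM* 44, 3.

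[4] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. 2017. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*.

[5] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

[6] L. Chen, H. Luo, and C.-Y. Wei. 2021. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*.

[7] S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. 2014. Follow the leader if you can, hedge if you must. *JMLR* 15.

[8] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. 2008. Regret to the best vs. regret to the average. *Machine Learning* 72.

[9] D. Foster, S. Kale, M. Mohri, and K. Sridharan. 2017. Parameter-free online learning via model selection. In *NeurIPS*.

[10] Q. Guo, S. Wang, and J. Zhu. 2022. Regret analysis for hierarchical experts bandit problem. arXiv:2208.05622.

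[11] M. Kapralov and R. Panigrahy. 2011. Prediction strategies without loss. In *NeurIPS*.

[12] W. Koolen. 2013. The Pareto regret frontier. In *NeurIPS*.

[13] M. Martin, P. Mertikopoulos, T. Rahier, and H. Zenati. 2022. Nested bandits. arXiv:2206.09348.

[14] M. Pérez-Ortiz and W. Koolen. 2022. Luckiness in multiscale online learning. In *NeurIPS*.

[15] A. Sani, G. Neu, and A. Lazaric. 2014. Exploiting easy data in online optimization. In *NeurIPS*.

[16] L. Yang, Y.-Z. J. Chen, M. Hajiesmaili, M. Herbster, and D. Towsley. 2022. Hierarchical learning algorithms for multi-scale expert problems. *Proc. ACM Meas. Anal. Comput. Syst.* 6, 2, Article 34.

## A SUPPLEMENTARY PROOFS

### A.1 Preliminaries for the upper bound

If the pruned tree is a single leaf, the regret is at most $R$. So assume that it has an internal node. Then every remaining node has $TU_v>R$, and hence

$$G_v^2\le R.\tag{6}$$

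Let $v$ be the $k$-th internal node in the order of Table 1, and take the first $k$ nodes as $V$ in (2). Each $w\in V$ has $TU_{w_r}>M_T(\phi)$, so $U_{v_l}U_{v_r}T\ln(1+k)\le M_T(\phi)^2$. Rounding multiplies $U_{v_l}U_{v_r}$ by at most 16. Therefore

$$c_{v_l}c_{v_r}\ln(1/\mu_v)\le32M_T(\phi)^2/T\le S^2.\tag{7}$$

**Lemma 1.** *Let $\psi(F)=\cosh(\lambda\sqrt F)$ with $\lambda>0$. For $F>0$ and $y\ge0$, define $f=f(F,y)$ by $\psi(F+f)=\psi(F)+\psi'(F)y$. Then:*

*(a) $g:=\psi'\circ\psi^{-1}$ is increasing and concave.*

*(b) $0\le f\le y$, and $f$ is concave in $y$ and nondecreasing in $F$.*

*(c) $y-f\le\lambda y(\sqrt{F+f}-\sqrt F)\le\lambda y^2/(2\sqrt F)$.*

*Proof.* Put $z=\lambda\sqrt F$. The partial fraction expansion of $\coth$ gives

$$\rho(F):=\frac{\psi''(F)}{\psi'(F)}=\frac{\lambda^2}{2z}\Big(\coth z-\frac1z\Big)=\sum_{j\ge1}\frac{\lambda^2}{z^2+\pi^2j^2}.$$

So $\rho$ is positive and decreasing. Comparing the sum with an integral gives $\rho(F)\le\lambda/(2\sqrt F)$. Part (a) follows from $g'=\rho\circ\psi^{-1}$.

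Since $\psi^{-1}$ is concave, $f$ is concave in $y$. The definition of $f$ can be rewritten as

$$y=\int_0^f\exp\Big(\int_0^s\rho(F+s')\,ds'\Big)ds.$$

The integrand is at least 1 and is nonincreasing in $F$. This proves the rest of (b).

The integrand is also at most $e^{D}$, where $D=\lambda(\sqrt{F+f}-\sqrt F)$. Thus $f\ge ye^{-D}\ge y(1-D)$. Together with $D\le\lambda f/(2\sqrt F)$, this proves (c). ∎

By (3), the increment of a score is $f(F_{t-1}(v),\hat x_t(v))$ with $\lambda=\lambda_v$. In particular,

$$F_0(v)\le F_t(v)\le F_0(v)+\hat X_t(v).\tag{8}$$

### A.2 A proof of Proposition 1

The nodes $v,l,r$ share the same function $\psi$, and $n_v=n_l+n_r$. Write $W_t(\cdot)=\psi(F_t(\cdot))$ and

$$\bar W_t=\frac{n_lW_t(l)+n_rW_t(r)}{n_v}.$$

We show by induction that $\bar W_t\le W_t(v)$. This holds at $t=0$, since $F_0(v)\ge\max\{F_0(l),F_0(r)\}$. By (3) and (4),

$$\bar W_t=\bar W_{t-1}+\frac{n_lg(W_{t-1}(l))+n_rg(W_{t-1}(r))}{n_v}\,\hat x_t(v).$$

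By Lemma 1(a) and the induction hypothesis, the fraction is at most $g(\bar W_{t-1})\le g(W_{t-1}(v))$. Since $\hat x_t(v)\ge0$, we obtain $\bar W_t\le W_t(v)$. ∎

### A.3 A proof of Proposition 2

Write $c=c_v=c_l$, $u=c_r$, $G=G_r$, $\mu=\mu_v$, and $Y_t=\hat X_t(r)$. Then $\kappa:=u/c\le1/4$, $\mu\le1/4$, and $\gamma_t\le1/6$. In particular, $B_t\ge Y_t/2$. From (7) and (6),

$$c\le c\ln(1/\mu)\le G^2,\qquad GZ_t\le G\sqrt{uT}+6G^2\le7R.\tag{9}$$

Define

$$H_t(\eta)=\frac1\eta\ln\big((1-\mu)e^{\eta A_t}+\mu e^{\eta B_t}\big).$$

By the power mean inequality, $H_t$ is nondecreasing in $\eta$. This is the usual way to handle decreasing learning rates [7]. We prove by induction that

$$F_t(v)\ge F_0(v)+H_t(\eta_{t+1}).\tag{10}$$

The case $t=0$ holds because $H_0=0$.

**Part I: Consequences of (10).** Recall that $1/\eta_{t+1}=cZ_t/G$, and note that $-\ln(1-\mu)\le2\mu$. Keeping one term of $H_t$ at a time and using (9),

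$$H_t(\eta_{t+1})\ge A_t-14R\mu,\qquad H_t(\eta_{t+1})\ge B_t-GZ_t.$$

Since $F_0(v)\ge F_0(l)+14R\mu$, inequality (10) implies

$$F_t(v)\ge F_t(l),\qquad F_t(v)\ge F_0(v)+B_t-GZ_t.\tag{11}$$

It also implies

$$\sqrt{F_t(v)}\ge\tfrac12\kappa^{3/2}Z_t.\tag{12}$$

To see this, suppose first that $Z_t\le8G$. Then $\sqrt{F_t(v)}\ge G_v=G\sqrt\kappa\ge Z_t\sqrt\kappa/8$, which suffices because $\kappa\le1/4$. If $Z_t>8G$, then (11) gives

$$F_t(v)\ge Y_t/2-GZ_t=Z_t^2/2-18G^2-GZ_t\ge Z_t^2/16,$$

which also suffices.

**Part II: The induction step.** Assume (10) at time $t-1$. Drop the subscript $t$ from $\gamma,\eta,w,q$, and put

$$F=F_{t-1}(v),\qquad y=\hat x_t(r),\qquad a=A_t-A_{t-1},\qquad b=(1-3\gamma)y.$$

The nodes $v$ and $l$ share the same function $f$. By (11) and Lemma 1(b), $f(F,\hat x_t(l))\ge a$. Next, $\lambda_vy\le\lambda_vu=G\kappa^{3/2}$. So (12) and Lemma 1(c) give $f(F,y)\ge(1-\gamma)y$. By concavity of $f$ in its second argument,

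$$F_t(v)-F_{t-1}(v)\ge(1-q)a+q(1-\gamma)y.\tag{13}$$

Since $a,b\in[0,c]$, we have $|\eta(b-a)|\le1$ and $\eta(b-a)^2\le\gamma(a+b)$. Using $e^z\le1+z+z^2$ for $|z|\le1$,

$$\begin{aligned}H_t(\eta)-H_{t-1}(\eta)&=a+\tfrac1\eta\ln\big(1+w(e^{\eta(b-a)}-1)\big)\\&\le a+w\big((1+\gamma)b-(1-\gamma)a\big)\\&\le(1-q)a+q(1-\gamma)y.\end{aligned}$$

The last line uses $q=(1-\gamma)w$ and $(1+\gamma)(1-3\gamma)\le(1-\gamma)^2$. Combining this with (13) and $\eta_{t+1}\le\eta_t$ proves (10) at time $t$. The first claim of the proposition is now part of (11).

**Part III: Comparison with the right child.** Since $\hat x_s(r)\le c\le G^2$, we have $Z_s\le2Z_{s-1}$. Hence

$$\frac{\hat x_s(r)}{Z_{s-1}}=\frac{Z_s^2-Z_{s-1}^2}{Z_{s-1}}\le3(Z_s-Z_{s-1}).$$

Summing, and using $Z_0=6G$ and $Z_t\le\sqrt{Y_t}+6G$, gives $B_t\ge Y_t-9G\sqrt{Y_t}$.

Let $P=F_0(r)+Y_t$. By (8), $P\ge F_t(r)$. Since $F_0(v)\ge F_0(r)-G^2$, inequality (11) yields

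$$F_t(v)\ge P-10G\sqrt P-7G^2.$$

If $\sqrt P\ge11G$, the right side is at least $P-11G\sqrt P\ge(\sqrt P-11G)^2$. Otherwise the second claim is trivial. ∎

### A.4 A proof of Theorem 1

The regret to a deleted expert is at most $R$. Fix a surviving expert $i$, and split its path to the root into maximal segments of constant scale.

Consider a segment of scale $c$, with lowest node $w$ and highest node $z$. Let $N=n_z$. Each step up the segment either enters a uniform node or enters a non-uniform node from its left child. In the latter case, $n_v=n_l$. Propositions 1 and 2 therefore give

$$N\psi_z(F_T(z))\ge\psi_z(F_T(w)).$$

If $N=1$, then $F_T(z)\ge F_T(w)$. If $N\ge2$, the subtree of $z$ contains $N-1$ uniform nodes of scale $c$. One of them has $\mu_v\le N^{-2}$, so (7) gives $\ln(2N)\le2\ln N\le S^2/c^2$. Since $e^x/2\le\cosh x\le e^x$ for $x\ge0$, in both cases

$$\sqrt{F_T(z)}\ge\sqrt{F_T(w)}-\frac{S^2}{c^2\lambda_z}=\sqrt{F_T(w)}-\frac S{\sqrt c}.$$

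The step from $z$ to the next segment costs at most $11S/\sqrt c$, by Proposition 2. Scales grow by a factor of at least 4 between segments. Summing the geometric series,

$$\sqrt{F_T(o)}\ge\sqrt{F_T(i)}-24G_i.$$

Let $X=\hat X_T(i)\le c_iT$. Summing Lemma 1(c) at the leaf gives $X\le F_T(i)+G_i\sqrt{F_T(i)}$, so $\sqrt X\le\sqrt{F_T(i)}+G_i/2$. Therefore

$$F_T(o)\ge X-49G_i\sqrt X\ge X-49R.$$

Finally, (6) gives $F_0(o)\le R+14R\sum_{k\ge1}(1+k)^{-2}\le11R$. By (8), $\hat X_T(o)\ge X-60R$, and $60R=360M_T(\phi)$. ∎

### A.5 A proof of Proposition 3

Rescale so that $u=1$ and $U\ge1$. Fix a hierarchical algorithm, and let $\bar R>0$ be its worst-case regret. Its probabilities are determined by past rewards. The adversary below may therefore use the current probabilities and still produce a fixed reward sequence.

**Part I: Reduce to a chain.** List the $n$ nodes from bottom to top as $v_1,\dots,v_n$. Relabel their common champion as expert 0, and the champion of the right child of $v_k$ as expert $k$. All other experts will receive zero reward.

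Only $v_1,\dots,v_n$ have two children that both contain one of the experts $0,\dots,n$. Make every other node select the child containing one of these experts, if there is such a child. Keep each $q_t(v_k)$ unchanged as a function of the rewards. None of the experts $0,\dots,n$ loses probability, so the regret remains at most $\bar R$.

In a given slot, write $x_k$ for the rewards and $q_k=q_t(v_k)$. The feedback of $v_k$ is then $y_k$, where

$$y_0=x_0,\qquad y_k=(1-q_k)y_{k-1}+q_kx_k.$$

The learner earns $y_n$. Over any initial segment of slots,

$$\sum(x_0-y_n)\le\bar R,\qquad\sum(x_k-y_k)\le\bar R\quad(1\le k\le n).\tag{14}$$

The first inequality follows by padding the segment with zero rewards. For the second, also replace all rewards of experts $k+1,\dots,n$ by zero. Because the algorithm is hierarchical, this does not change $y_k$, and the learner now earns at most $y_k$.

**Part II: Define a potential.** Put

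$$\Delta_k=(x_0-y_n)+(x_k-y_k),\qquad\eta=\min\Big\{\frac1U,\frac{\ln n}{4\bar R}\Big\}.$$

Let $D_k$ be the sum of $\Delta_k$ over the slots so far, and let $\Phi=\sum_{k=1}^ne^{\eta D_k}$. Initially $\Phi=n$. By (14), we always have $e^{\eta D_k}\le e^{2\eta\bar R}\le\sqrt n$.

We claim that whenever $\Phi\ge n$, the adversary can multiply $\Phi$ by at least $1+2^{-16}\eta^2U$ in one slot.

The multiplier is $\sum_kp_ke^{\eta\Delta_k}$, where $p_k=e^{\eta D_k}/\Phi\le1/\sqrt n\le1/8$. Because these masses are small, we can greedily split $\{1,\dots,n\}$ into consecutive intervals $I_1<I_2<I_3$, each of $p$-mass at least $1/4$. Let $\tau=\prod_{k\in I_2}(1-q_k)$.

*Case 1: $\tau\ge15/16$.* Give reward 1 to the experts in $I_2$ and 0 to all others. Then $y_k\le1-\tau\le1/16$ for every $k$. Hence $\sum_kp_k\Delta_k\ge1/4-2/16=1/8$. The multiplier is at least $1+\eta/8\ge1+\eta^2U/8$.

*Case 2: $\tau<15/16$.* Let $\sigma_k=\prod_{j\le k}(1-q_j)$ and $a_k=1-\sigma_n-\sigma_k\in[-1,1]$. Consider two reward vectors.

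- Give $U$ to expert 0 and 0 to experts $1,\dots,n$. Then $y_k=U\sigma_k$ and $\Delta_k=Ua_k$.
- Give 0 to expert 0 and 1 to experts $1,\dots,n$. Then $y_k=1-\sigma_k$ and $\Delta_k=-a_k$.

Average over these vectors with weights $1/(U+1)$ and $U/(U+1)$. Each $\Delta_k$ has mean zero and second moment $Ua_k^2$, and $|\eta\Delta_k|\le1$. Since $e^z\ge1+z+z^2/3$ for $z\ge-1$, one of the two vectors has multiplier at least

$$1+\tfrac13\eta^2U\sum_kp_ka_k^2.$$

Let $\sigma$ be the value of $\sigma_k$ at the last index of $I_1$. Then

$$a_k\le a^-:=1-\sigma_n-\sigma\ \text{ on }I_1,\qquad a_k\ge a^+:=1-\sigma_n-\tau\sigma\ \text{ on }I_3.$$

If $\sigma\le1/2$, then $\sigma_n\le\tau\sigma$ gives $a^+\ge1-\tau>1/16$. If $\sigma>1/2$, then $a^+-a^-=(1-\tau)\sigma>1/32$, so $a^+>1/64$ or $a^-<-1/64$. In all cases, $|a_k|>1/64$ throughout $I_1$ or throughout $I_3$. Thus $\sum_kp_ka_k^2\ge2^{-14}$, which proves the claim.

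**Part III: Conclude.** After $T$ slots,

$$n(1+2^{-16}\eta^2U)^T\le\Phi\le ne^{2\eta\bar R}.$$

Since $\eta^2U\le1$ and $\ln(1+z)\ge z/2$ on $[0,1]$, we get $\bar R\ge2^{-18}\eta UT$. If $\eta=1/U$, then $\bar R\ge2^{-18}T$. Otherwise, $\bar R^2\ge2^{-20}UT\ln n$. ∎

### A.6 Proofs of Theorems 2 and 3 and Corollary 1

We need finite-horizon forms of two known lower bounds, from [16] and [3] respectively. We include short proofs.

**Lemma 2.** *(a) If two experts have bounds at least $U$ and $u$, where $U\ge u$, then $R_T^{\rm flat}\ge\frac14\min\{Tu,\sqrt{UuT}\}$.*

*(b) If $N\ge2$ experts have bounds at least $u$, then $R_T^{\rm flat}\ge\frac u8\min\{T,\sqrt{T\ln N}\}$.*

*Proof.* Unused experts receive zero reward.

(a) Let $U'=\min\{U,Tu\}$. Independently in each slot, the two rewards are $(U',0)$ with probability $u/(U'+u)$, and $(0,u)$ otherwise. The two means are equal. So the expected regret is at least $\frac12\mathbb E|D|$, where $D$ is the difference of the two totals. We have $\mathbb ED^2=TU'u$ and

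$$\mathbb ED^4\le3(TU'u)^2+TU'^3u\le4(TU'u)^2.$$

By Hölder's inequality, $\mathbb E|D|\ge(\mathbb ED^2)^{3/2}/(\mathbb ED^4)^{1/2}\ge\frac12\sqrt{TU'u}$.

(b) Let $d=\min\{T,\lfloor\log_2N\rfloor\}$, and label $2^d$ experts by $\{0,1\}^d$. Use $d$ phases of $\lfloor T/d\rfloor$ slots, with zero rewards in any remaining slots. In each slot of phase $j$, draw a fair bit and give $u$ to the experts whose $j$-th bit equals it. Some expert is on the winning side in every phase. By the computation in (a), the expected regret is at least $\frac u4d\sqrt{\lfloor T/d\rfloor}\ge\frac u4\sqrt{dT/2}$. Finally, $d\ge\min\{T,\frac12\ln N\}$. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1. Let $V$ attain $M=M_T(\phi)$ in (2), and let $k=|V|$. Suppose that the nodes of $V$ have $N$ distinct champions, and that the most frequent champion is shared by $n$ of them. Then $1+k\le N(1+n)$, so one of two cases holds.

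*Case 1: $\ln N\ge\frac12\ln(1+k)$.* Here $N\ge2$. Since $U_{v_l}\ge U_{v_r}$, each of the $N$ champions has bound at least $\max\{M/T,\,M/\sqrt{T\ln(1+k)}\}$. Lemma 2(b) gives $R_T^{\rm flat}\ge M/(8\sqrt2)$.

*Case 2: $\ln(1+n)\ge\frac12\ln(1+k)$.* Let $U$ be the bound of the shared champion, and let $u$ be the smallest $U_{v_r}$ among its $n$ nodes. Then

$$M\le\min\big\{Tu,\sqrt{2UuT\ln(1+n)}\big\}.$$

Lemma 2(a) gives

$$R_T^{\rm flat}\ge\frac{M}{4\sqrt{2\ln(1+n)}}.\tag{15}$$

If $n<64$, this is $\Omega(M)$. If $n\ge64$, Proposition 3 gives $R_T^*(\phi)=\Omega(M)$. ∎

*Proof of Theorem 3.* Nodes that share a champion lie on one path, so $n\le h$ above. Case 1 and (15) give $M_T(\phi)=O(\sqrt{\ln(1+h)}\,R_T^{\rm flat})$. The upper bound follows from Theorem 1.

For the lower bound, give a deepest leaf the bound $K$ and all other leaves the bound 1. Let $T=K^2$. Taking the $h$ ancestors of that leaf as $V$ gives $M_T(\phi)\ge\sqrt{KT\ln(1+h)}$. On the other hand, $R_T^{\rm flat}\le360M_T(\phi^\downarrow)\le360\sqrt{KT}$. Now apply Theorem 2. ∎

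*Proof of Corollary 1.* In $\phi^\downarrow$, distinct internal nodes have distinct champions, so $n=1$. Case 1 and (15) give $M_T(\phi^\downarrow)=O(R_T^{\rm flat})$.

As noted in Example 2, the multiset of values $U_{v_r}$ is the same in every tree. In a chain with expert 1 at the bottom, every $U_{v_l}$ takes its largest possible value $U_1$. Such a chain therefore maximizes (2). ∎

### A.7 A proof of Theorem 4

**Part I: Choose a path.** Let $\theta=1/(3\sqrt T)$. Feed a single node the gaps $\xi_t/8$, where the $\xi_t$ are i.i.d. signs with mean either $\theta$ or $-\theta$. The relative entropy between the two laws is $T\theta\ln\frac{1+\theta}{1-\theta}\le3T\theta^2=1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In each slot, the expected probabilities of selecting the worse child under the two laws therefore sum to at least $1/2$. So the node has a *favored* child with the following property: under the law biased toward that child, the expected total probability placed on the other child is at least $T/4$. Follow favored children from the root to obtain a path $v_1,\dots,v_{h+1}$ ending at a leaf.

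**Part II: Couple the gaps.** In a given slot, let $\beta_k$ be the probability that $v_k$ places on its unfavored child. Choose signs $\varepsilon_k$ greedily so that $|\sum_{j\le k}\beta_j\varepsilon_j|\le1$ for every $k$. Set $(\xi_1,\dots,\xi_h)$ equal to $\varepsilon$ or $-\varepsilon$ according to a fair coin. Then, with probability $h\theta\le1$, overwrite one uniformly chosen coordinate by $+1$.

Given the past, each $\xi_k$ has mean $\theta$. Thus, for each fixed $k$, these signs are i.i.d. over time. Also, $|\sum_{j\le k}\beta_j\xi_j|\le3$ for every $k$.

Let $z_k=\frac12+\frac18\sum_{j<k}\beta_j\xi_j$. Give reward $z_{h+1}$ to the leaf $v_{h+1}$. Give reward $z_{k+1}-\xi_k/8$ to every expert under the unfavored child of $v_k$. All these rewards lie in $[0,1]$.

By backward induction, $v_k$ has feedback $z_k$ and sees the gap $\xi_k/8$ toward its favored child. Its input therefore has exactly the law used in Part I. The expected regret to $v_{h+1}$ is

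$$\frac18\,\mathbb E\sum_{t}\sum_{k=1}^h\beta_k\xi_k\ge\frac\theta8\cdot\frac{hT}4=\frac{h\sqrt T}{96}.$$

Some fixed reward sequence attains at least this value. ∎

### A.8 A proof of Theorem 5

A node of $\phi$ can simulate its sorted chain from the feedback of its children. Hence $R_T^*(\phi)\le360M_T(\phi')$.

For the lower bound, apply the argument of §A.6 to $\phi'$. Lemma 2 does not depend on the tree, so only Proposition 3 needs checking. The nodes of one sorted chain have distinct champions. Thus nodes $v_1,\dots,v_n$ that share a champion come from $n$ distinct ancestors of that champion in $\phi$.

Choose experts $0,\dots,n$ as in §A.5. Each of these $n$ ancestors has exactly two children containing a chosen expert, and every other node of $\phi$ has at most one. At each node with such a child, move to it all probability placed on children containing no chosen expert. This gives the chain of §A.5, and the rest of that proof is unchanged.

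The same observation shows that $n$ is at most the height $h$ of $\phi$. Conversely, a unique largest expert at depth $h$ in $\phi$ is the champion of $h$ nodes of $\phi'$. Both parts of the proof of Theorem 3 therefore carry over. ∎
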